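\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\DLP}{\Delta_{\mathrm{LP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
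\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sphere Packing Asymptotics for\\ Approximate Intrinsic Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper reduces the asymptotic size of the largest approximate intrinsic
quantum codes to a Euclidean packing problem. Fix a compact simply connected
Lie group $G$, a nonzero highest weight $\lambda$, and an invariant norm that
assigns a depth to each error sector; adjoint order for $\SU(q)$ arises in this
way. Let $t\to\infty$ with $t=o(\sqrt n)$. We prove that the largest codes in
the irreducible representation $V_{n\lambda}$ that correct errors of depth $t$
with vanishing infidelity fill a definite fraction $\kappa$ of the quantum
Hamming bound. The constant $\kappa$ depends only on a convex body tangent to
the coadjoint orbit of $\lambda$, and lies between the translative packing
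density of that body and its Cohn--Elkies bound. Multiplicities and degenerate
codes are allowed. When the body is a Euclidean ball of dimension $8$ or $24$,
$\kappa$ is the density of the $E_8$ or Leech packing. This gives the optimal
dimensions $(\pi n/2t^2)^4$ and $(\pi n/t^2)^{12}$ for permutation-invariant
codes of local dimension $5$ and $13$, and sharp constants for families with
multiplicity when depth is Euclidean. A recent preprint on circle packing gives
likewise $\pi n/(\sqrt{12}\,t^2)$ for qubits. For a fixed logical dimension
$K\ge2$, the least length of a permutation-invariant qubit code with vanishing
infidelity is asymptotically between $1.0987Kt^2$ and $1.1027Kt^2$. All the
converse bounds apply to exact codes. The codes constructed are approximate.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\subsection{Overview}

A nondegenerate quantum code of dimension $K$ that corrects an error space
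$\cE$ inside a Hilbert space of dimension $N$ obeys the Hamming bound
$K\dim\cE\le N$. The ratio
\begin{equation}\label{eq:efficiency}
    \frac{K\dim\cE}{N},
\end{equation}
which we call the \emph{efficiency} of the code, is the counterpart of the
density of a packing. To know the largest codes asymptotically is to know the
limit of the best efficiency.

Kubischta and Teixeira \cite{KT25,KT26} pose the coding problem inside a single
unitary representation $V$ of a group $G$. The errors of an \emph{intrinsic
code} $\cC\subseteq V$ are graded by the isotypic components $W_\xi$ of the
operator space $\LL(V)$, each of which is given a depth. In \cite{KT26} they
derive a matrix-valued MacWilliams identity and a semidefinite bound, and show
that the bound is attained at depth two in the $27$-dimensional representation
of $\SU(3)$. They ask for bounds and matching codes in broader families with
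multiplicity, and for a comparison with the multiplicity-free sectors. For a
growing number of errors, the leading constant has been open even for $\SU(2)$
\cite{Barg,ZC}.

We treat an asymptotic form of this question, in which the recovery error must
tend to zero but need not vanish. In that form the best efficiency has a limit
for every group and every ray of highest weights, and the limit is governed by
sphere packing.

\subsection{Main contribution: the optimal efficiency}

Fix a compact simply connected Lie group $G$ and a nonzero dominant integral
weight $\lambda$. Let the depth of $W_\xi$ be $\|\xi\|$, where $\|\cdot\|$ is an
invariant norm on the Lie algebra $\fg$, and let $\cE_t$ be the sum of the
sectors of depth at most $t$ in $\LL(V_{n\lambda})$. Write $\fm\subseteq\fg$ for
the tangent space of the orbit of $\lambda$, and put
\[
    \Omega:=\{u\in\fm:\|u\|\le1\}.
\]
Suppose that $t\to\infty$ and $t=o(\sqrt n)$. Theorem~\ref{thm:main} shows that
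the optimal asymptotic efficiency of codes that correct $\cE_t$ with vanishing
infidelity is a constant $\kappa(\Omega)$, and Theorem~\ref{thm:sandwich} shows
that
\begin{equation}\label{eq:intro-sandwich}
    \Delta(\Omega)\le\kappa(\Omega)\le\DLP(\Omega).
\end{equation}
Here $\Delta$ is the density of the best packing by translates of $\Omega$, and
$\DLP$ is the Cohn--Elkies bound \cite{CE}.

The two ends of \eqref{eq:intro-sandwich} agree for Euclidean balls in
dimensions $8$ and $24$ \cite{Via,CKMRV}. By the preprint \cite{OAI} they also
agree in dimension $2$. In the stated range of $t$ we obtain the following
optimal values.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l|l}
\text{representations}&\text{depth}&\text{packing}&\text{efficiency}\\ \hline
\Sym^n(\CC^2)&\text{qubit weight}&\text{hexagonal}&\pi/\sqrt{12}\\
\Sym^n(\CC^5)&\text{qudit weight}&E_8&\pi^4/384\\
\Sym^n(\CC^{13})&\text{qudit weight}&\text{Leech}&\pi^{12}/12!\\
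\mathrm{Spin}(5),\ \lambda\text{ regular}&\text{Euclidean}&E_8&\pi^4/384\\
\mathrm{Spin}(8),\ \lambda\text{ regular}&\text{Euclidean}&\text{Leech}&\pi^{12}/12!
\end{array}
\]
The last two families have multiplicities.

For permutation-invariant qubit codes we also treat a fixed logical dimension
$K\ge2$, where $t$ is of order $\sqrt n$ (Theorem~\ref{thm:qubit}). Length
$(2\sqrt3/\pi+o(1))Kt^2$ suffices for vanishing infidelity. The constant is
optimal to within $0.4\%$ for every $K$, and, given \cite{OAI}, it is optimal
for $K\ge9$.

All converse statements hold for exact codes, degenerate or not. The
constructions are approximate, and we do not determine the optimal constant for
exact codes.

\subsection{Relation to prior work}

Exact codes in symmetric powers have been constructed by convex-geometric and
polynomial methods \cite{Bum,Ouy,AAB26}, and the scalar linear program for them
is due to Bumgardner and Okada \cite{Bum,Oka}. That permutation-invariant codes
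of fixed local dimension need length quadratic in $t$ was proved recently in
\cite{ZC,vM,Barg}. For qubits, Barg \cite{Barg} obtains the Hamming-type bound
$n\ge(1-o(1))Kt^2$. For $K=2$ the least length of an exact code lies between
$2t^2+3t+2$ \cite{ZC} and $4t^2+2t+1$ \cite{AAB24}, and is conjectured to be
$3t^2+3t+1$ \cite{Bond}. Theorem~\ref{thm:qubit} raises the leading constants of
these lower bounds. It also shows that the conjectured length fails for
approximate codes.

The closest earlier work is that of Burchards \cite{Bur} on oscillators with
displacement errors. He proves a continuous-variable MacWilliams identity and a
quantum Cohn--Elkies bound. Under a numerically checked hypothesis on the
auxiliary functions, he deduces that the Gottesman--Kitaev--Preskill (GKP) codes
\cite{GKP} of the $E_8$ and Leech lattices are optimal. The idea of bounding
quantum codes with Cohn--Elkies functions is his, and Appendix~\ref{app:qubit}
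uses his identity. The treatment of degeneracy in such bounds follows Ashikhmin
and Litsyn \cite{AL}. Oscillator codes have been carried to large spins in
\cite{OV,HPcodes}.

What is new here is a transfer in both directions, with no loss in the leading
constant, between codes in an irreducible representation and a flat packing
problem. For $t=o(\sqrt n)$ the flat problem is commutative. Consequently every
packing gives codes, with no lattice or symplectic condition, and every
Cohn--Elkies function gives a bound, with no further hypothesis.

We use the standard decoupling description of approximate correction
\cite{SW,BO}. Approximate correction of a linear space of errors near the
Hamming bound is studied for random codes in \cite{MTW}. Our analytic tools are
Kirillov's character formula \cite{Kir}, Berezin--Toeplitz quantization
\cite{Sim,BMS}, and an eigenvalue count in the manner of Landau \cite{Lan}.

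\subsection{Spin codes as a special case}

The following picture for $V=\Sym^n(\CC^2)$ may help in reading the proofs. An
error of depth $t=o(\sqrt n)$ acts almost as multiplication by a spherical
polynomial of degree $t$. After a small cap of the sphere is magnified by the
factor $t$, such polynomials become functions on the plane whose frequencies lie
in a disc $\Omega$. The cap still supports many states. We use as codewords
plane waves under a common envelope. An error shifts each frequency by an
element of $\Omega$, so the codewords stay distinguishable when their
frequencies are the centers of a disc packing.

For the converse, the noise itself can measure which cap the system occupies. A
good code therefore remains good after it is cut down to a typical cap, and
Euclidean Fourier analysis applies there.

\section{Approximate Intrinsic Codes}
\label{sec:approx}

This section fixes the error model and proves the localization principle behind
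all of our converse bounds. For operators, $\|\cdot\|$, $\|\cdot\|_2$ and
$\|\cdot\|_1$ are the operator, Hilbert--Schmidt and trace norms. Fourier
transforms are $\widehat f(y)=\int f(w)e^{i\ip{w,y}}dw$. The letter $C$ denotes
constants independent of $n$.

\subsection{Depth from an invariant norm}

Let $G$ be a compact, connected, simply connected Lie group. Give $\fg$ an
invariant inner product, with Euclidean norm $|\cdot|$. We regard a weight $\mu$
as an element of a Cartan subalgebra, so that $e^Y$ acts on its weight space by
$e^{i\ip{\mu,Y}}$. Fix also an $\Ad$-invariant norm $\|\cdot\|$ on $\fg$.

In any unitary representation, let $\Pi_t$ be the projector onto the isotypic
components whose highest weights satisfy $\|\xi\|\le t$. For an irreducible $V$
of dimension $N$, set
\[
    \cE_t:=\Pi_t\,\LL(V)=\bigoplus_{\|\xi\|\le t}W_\xi .
\]
The weights of $V_\xi$ lie in the convex hull of the Weyl orbit of $\xi$, so
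their norms are at most $\|\xi\|$. Hence $E^\dagger E'\in\cE_{2t}$ whenever
$E,E'\in\cE_t$.

\begin{lemma}[Adjoint order]\label{lem:adjoint}
Let $G=\SU(q)$, $\ip{Y,Y'}=-\Tr(YY')$ and $\|Y\|=\frac12\|Y\|_1$. For every
sector of $\LL(V)$, the number $\|\xi\|$ is the least $r$ such that
$V_\xi\subseteq\Ad^{\otimes r}$.
\end{lemma}

\begin{proof}
The center acts trivially on $\LL(V)$, so
$\xi=i\operatorname{diag}(\xi_1,\dots,\xi_q)$ with integer entries of sum zero.
A weight of $\Ad^{\otimes r}$ is a sum of at most $r$ roots, each of norm one,
so $r\ge\|\xi\|$ is necessary. The positive and negative entries of $\xi$ form
two partitions of $\|\xi\|$. Thus $V_\xi$ occurs in
$(\CC^q\otimes\overline{\CC^q})^{\otimes\|\xi\|}
=(\mathbf 1\oplus\Ad)^{\otimes\|\xi\|}$.
\end{proof}

This is the full isotypic error model of \cite{KT26}. The choice
$\|\cdot\|=|\cdot|$ will be called \emph{Euclidean depth}. It differs by a
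bounded amount from the square root of the Casimir eigenvalue.

\subsection{Two measures of error}

Let $S:\CC^K\to V$ be an isometry with image $\cC$, and put
$c(E):=\Tr(S^\dagger ES)/K$. A \emph{$t$-error channel} is a channel on $V$ with
Kraus operators in $\cE_t$. The \emph{infidelity} of the code is
\[
    \eps_t(\cC):=\sup_{\mathscr N}\inf_{\mathscr D}
    \bigl(1-F_e(\mathscr D\circ\mathscr N(S\cdot S^\dagger))\bigr),
\]
where $\mathscr N$ runs over $t$-error channels, $\mathscr D$ runs over decoding
channels, and $F_e$ is the entanglement fidelity for a maximally entangled
input. It is nondecreasing in $t$. The \emph{Knill--Laflamme defect} is the
completely bounded norm
\[
    \delta_t(\cC):=\sup\bigl\{\|S^\dagger ES-I_K\otimes(c\otimes\mathrm{id})(E)\|:
    k\ge1,\ E\in\cE_{2t}\otimes\CC^{k\times k},\ \|E\|\le1\bigr\}.
\]
Here and below we write $S$ for $S\otimes I_k$. The code corrects $\cE_t$
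exactly if and only if $\delta_t(\cC)=0$. If $S^\dagger ES$ is within $\eta$ of
some matrix $I_K\otimes B$, then the norm in this definition is at most $2\eta$.

Let $\omega$ be the joint state of the reference and of the environment of a
channel, and let $\eps$ be the least infidelity for that channel. Uhlmann's
theorem and the Fuchs--van de Graaf inequalities give the decoupling estimates
\cite{SW,BO}
\begin{equation}\label{eq:decoupling}
    \eps\le\bigl\|\omega-K^{-1}I_K\otimes\omega_{\mathrm{env}}\bigr\|_1
    \le4\sqrt\eps .
\end{equation}

\begin{lemma}\label{lem:eps-delta}
We have $\eps_t(\cC)\le\delta_t(\cC)$. More generally, any channel out of $V$
whose Kraus operators satisfy $E_i^\dagger E_j\in\cE_{2t}$ can be corrected with
infidelity at most $\delta_t(\cC)$.
\end{lemma}

\begin{proof}
The adjoint of the complementary channel is unital and completely positive, with
range in $\cE_{2t}$. It therefore sends a contraction on environment and
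reference to a contraction $E\in\cE_{2t}\otimes\CC^{K\times K}$. The pairing of
the first contraction with $\omega-K^{-1}I_K\otimes\omega_{\mathrm{env}}$ is the
expectation of $S^\dagger ES-I_K\otimes(c\otimes\mathrm{id})(E)$ in the
maximally entangled state. Now apply \eqref{eq:decoupling}.
\end{proof}

Our converse bounds assume only $\eps_t\to0$, and our constructions achieve
$\delta_t\to0$.

\begin{remark}
Suppose $V$ is realized equivariantly on qudits and depth is adjoint order. By
the Schur bootstrap \cite{KT25}, Lemma~\ref{lem:eps-delta} covers every physical
channel whose Kraus operators are linear combinations of errors of weight at
most $t$. Superpositions of different supports are part of the model. Our
converse bounds do not concern the weaker task of approximately correcting
errors on one fixed set of $t$ sites.
\end{remark}

\subsection{Localization}

For each $n$, let $\cH_n$ be a Hilbert space with a strongly continuous family
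of unitaries $U(w)$, $w\in\RR^{2m}$, and a self-adjoint operator $H$. Assume that
$U(u)^\dagger U(v)$ is a unimodular multiple of $U(v-u)$ and that
\begin{equation}\label{eq:H}
    \|(U(w)-I)\psi\|\le|w|\,\|H\psi\|
\end{equation}
on the domain of $H$. We say that isometries $Z_n:\CC^{K_n}\to\cH_n$
\emph{asymptotically detect} a compact set $\Sigma$ if
\begin{equation}\label{eq:detect}
    \sup_n\|HZ_n\|<\infty,
    \qquad
    \sup_{w\in\Sigma}\|Z_n^\dagger U(w)Z_n-c_n(w)I\|\to0,
\end{equation}
where $c_n(w):=\Tr(Z_n^\dagger U(w)Z_n)/K_n$. The first condition gives
$|c_n(w)-1|\le C|w|$. It also makes the distance from $Z_n^\dagger U(w)Z_n$ to
$\CC I$ uniformly Lipschitz in $w$, so the second condition need only be checked
pointwise on a dense subset of $\Sigma$.

\begin{proposition}[Localization]\label{prop:localize}
Let $V_n\subseteq\cH_n$ be subspaces carrying irreducible unitary
representations of $G$, and extend operators on $V_n$ by zero. Let $t=t_n$, and
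let $\Omega'=-\Omega'$ be a convex body. Suppose that operators $\Psi_n$ on
$\cH_n$ satisfy $\|\Psi_n\|_2=1$, $\sup_n\|H\Psi_n\|_2<\infty$ and
\begin{equation}\label{eq:window}
    \min_{E\in\cE_t}\|U(u)\Psi_n-E\|_2\to0\qquad\text{for every }u\in\Omega'.
\end{equation}
Let $\cC_n\subseteq V_n$ be codes with $\eps_t(\cC_n)\to0$, and let $0<\eta<1$.
Then for large $n$ there are isometries $Z_n:\CC^{K_n'}\to\cH_n$ with
$K_n'\ge(1-\eta)\dim\cC_n$ that asymptotically detect $2\Omega'$.
\end{proposition}

\begin{proof}
We drop the index $n$ and write $K=\dim\cC$. Integrals over $G$ and $\Omega'$
use the uniform probability measures. For a $K\times K$ matrix put
$\|B\|_*:=\min_{z\in\CC}\|B-zI\|_1$.

\emph{A channel.} Let $E_u$ be the orthogonal projection of $U(u)\Psi$ onto
$\cE_t$. By dominated convergence, $\int\|E_u-U(u)\Psi\|_2^2\,du\to0$, and so
$s:=\int\|E_u\|_2^2\,du\to1$. By Schur's lemma, the operators
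\[
    \sqrt{N/s}\;g^{-1}E_ug\in\cE_t,\qquad (g,u)\in G\times\Omega',
\]
are the Kraus family of a $t$-error channel with environment
$L^2(G\times\Omega')$.

A finite-rank operator $\Xi$ on $L^2(G\times\Omega')\otimes\CC^K$ with
continuous matrix kernel satisfies
\[
    \iiint\|\Xi(g,u;g,v)\|_1\,du\,dv\,dg\le\|\Xi\|_1 .
\]
For rank one this is Cauchy--Schwarz, and the general case follows from the
singular value decomposition. Apply it to the difference in
\eqref{eq:decoupling}. The kernel of the product state takes scalar values, so
\begin{equation}\label{eq:kernel}
    \iiint\frac Ns\,\|S^\dagger g^{-1}E_u^\dagger E_v\,gS\|_*\,du\,dv\,dg
    \le4K\sqrt{\eps_t(\cC)}.
\end{equation}

\emph{A good position.} Put $Z_g:=\sqrt N\,\Psi gS$. The average of
$gSS^\dagger g^{-1}$ is $K/N$ times the projector onto $V$. Together with
\eqref{eq:window}, this gives
\[
    \int\|Z_g\|_2^2\,dg=(1-o(1))K,\qquad \int\|HZ_g\|_2^2\,dg\le CK,
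\]
\[
    \iint\bigl\|\sqrt{N/s}\,E_ugS-U(u)Z_g\bigr\|_2^2\,du\,dg=o(K).
\]
Set $e(g):=\iint\|Z_g^\dagger U(v-u)Z_g\|_*\,du\,dv$. From \eqref{eq:kernel} and
$\|B^\dagger B'\|_1\le\|B\|_2\|B'\|_2$ we obtain $\int e(g)\,dg\le\gamma K$ for
some positive $\gamma=\gamma_n\to0$. Comparing integrals, there is a $g$ with
\[
    \gamma^{-1}e(g)+\|HZ_g\|_2^2<C'\|Z_g\|_2^2 .
\]
Rescale this $Z_g$ to an operator $Z_0$ with $\|Z_0\|_2^2=K$. Then
$\|HZ_0\|_2^2\le C'K$, so by \eqref{eq:H} the functions
$w\mapsto K^{-1}\|Z_0^\dagger U(w)Z_0\|_*$ are uniformly Lipschitz. Their
integrals against the law of $v-u$ tend to zero, and that law has support
$2\Omega'$. Hence they tend to zero uniformly on $2\Omega'$.

\emph{A good subspace.} Take a dense sequence $w_1=0,w_2,\dots$ in $2\Omega'$.
The traceless part $B_j$ of $Z_0^\dagger U(w_j)Z_0$ satisfies
$\|B_j\|_1\le\gamma'K$, with $0<\gamma'\to0$ independent of $j$. Note that
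$B_1=Z_0^\dagger Z_0-I$. Each $B_j$ has norm at most $\sqrt{\gamma'}$ on a
subspace of codimension at most $\sqrt{\gamma'}K$. Likewise $HZ_0$ has norm at
most $\sqrt{2C'/\eta}$ on a subspace of codimension at most $\eta K/2$.

Intersect the last subspace with those for $j\le(\gamma')^{-1/4}$. For large $n$
the intersection has dimension at least $(1-\eta)K$. The restriction $Z_1$ of
$Z_0$ to it satisfies $\|Z_1^\dagger Z_1-I\|\to0$, and
$Z:=Z_1(Z_1^\dagger Z_1)^{-1/2}$ satisfies \eqref{eq:detect}.
\end{proof}

\section{Flat Enumerators and the Packing Constant}
\label{sec:flat}

We next define the limiting problem and compare it with classical packing. No
group appears in this section.

\subsection{Flat families}

Let $\Omega=-\Omega$ be a convex body in $\RR^{2m}$. On
$\cH_h:=\ell^2(h\ZZ^{2m})$ let $M_\varphi$ denote multiplication by $\varphi(y)$,
and put
\[
    U(w):=M_{e^{i\ip{w,y}}},\qquad H:=M_{|y|}.
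\]
A \emph{flat family} for $\Omega$ is a sequence of isometries
$Z_i:\CC^{K_i}\to\cH_{h_i}$, with $h_i\to0$, that asymptotically detects
$2\Omega$. Its \emph{density} is
\[
    \liminf_i\;K_i\,(h_i/2\pi)^{2m}\vol\Omega .
\]
The \emph{packing constant} $\kappa(\Omega)$ is the supremum of these densities.
Rescaling $y$ shows that $\kappa(s\Omega)=\kappa(\Omega)$ for all $s>0$.

\begin{lemma}[Change of mesh]\label{lem:mesh}
Given a flat family and any positive sequence $h_n'\to0$, there is a flat family
with meshes $h_n'$ (for large $n$) and at least the same density.
\end{lemma}

\begin{proof}
Let $i=i(n)\to\infty$ so slowly that $h_i/h_n'\to\infty$. Each cube
$y+[0,h_i)^{2m}$ contains at least $s=\lfloor h_i/h_n'\rfloor^{2m}$ points of the
finer grid. Choosing $s$ of them for each $y\in h_i\ZZ^{2m}$ embeds
$\cH_{h_i}\otimes\CC^s$ in $\cH_{h_n'}$. The embedding intertwines $H$, and $U(w)$
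for bounded $w$, up to errors of norm $O(h_i)$. The isometries $Z_i\otimes I_s$
form the required family.
\end{proof}

\subsection{Enumerators}

For an isometry $Z$ with $P=ZZ^\dagger$, define
\[
    A(w):=|\Tr(PU(w))|^2,\qquad B(w):=\Tr(PU(w)^\dagger PU(w)).
\]
These are the projector and twirl enumerators of \cite{KT26}, with the
continuous label $w$. We have $A=K^2|c|^2$ and
$B=K|c|^2+\|Z^\dagger UZ-cI\|_2^2$. Consequently, if the $Z_n$ asymptotically
detect $\Sigma$, and $f$ is real, integrable and nonpositive outside $\Sigma$,
then
\begin{equation}\label{eq:B-upper}
    \int fB\le K\Bigl(\int_\Sigma f|c|^2+o(1)\Bigr).
\end{equation}
This holds in the general setting of \eqref{eq:detect}.

\subsection{Packing and linear programming bounds}

Let $\Delta(\Omega)$ be the translative packing density: the limit, over large
cubes, of the greatest fraction of the cube that can be covered by
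nonoverlapping translates of $\Omega$ contained in it. The Cohn--Elkies bound is
\[
    \DLP(\Omega):=\inf_f\ \frac{f(0)}{\widehat f(0)}\vol\Omega ,
\]
where $f$ is real, continuous and integrable, with $f\le0$ outside $2\Omega$,
$\widehat f\ge0$ and $\widehat f(0)>0$. The choice $f=1_\Omega*1_\Omega$ gives
$\DLP\le1$.

\begin{theorem}\label{thm:sandwich}
For every centrally symmetric convex body $\Omega\subset\RR^{2m}$,
\[
    \Delta(\Omega)\le\kappa(\Omega)\le\DLP(\Omega).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $\eta>0$ and a Schwartz function $\chi$ with
$\int|\chi|^2=1$ and $\supp\widehat\chi\subseteq\eta\Omega$. Let $a_1,\dots,a_K$
be the centers of a largest packing of translates of $(1+2\eta)\Omega$ in a cube
of side $2\pi/h$. For $b\in(2\pi/h)\ZZ^{2m}$, the vector $a_j-a_l+b$ then lies
outside $(2+2\eta)\Omega$ unless $j=l$ and $b=0$. Define
\begin{equation}\label{eq:waves}
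    (Ze_j)(y):=h^m\chi(y)\,e^{i\ip{a_j,y}} .
\end{equation}
Let $\psi(y)$ be either $|y|^2$ or $e^{i\ip{w,y}}$ with $w\in2\Omega$. Then
$\psi|\chi|^2$ is a Schwartz function with Fourier support in $(2+2\eta)\Omega$,
and Poisson summation gives
\[
    Z^\dagger M_\psi Z=\Bigl(\int\psi|\chi|^2\Bigr)I .
\]
As $h\to0$ these isometries form a flat family of density
$(1+2\eta)^{-2m}\Delta(\Omega)$.

\emph{Upper bound.} Take a flat family and an admissible $f$. In the grid basis,
$B(w)=\sum_{y,y'}|P_{yy'}|^2e^{i\ip{w,y-y'}}$. Using $\widehat f\ge0$ and then
Parseval's identity,
\[
    \int fB=\sum_{y,y'}\widehat f(y-y')|P_{yy'}|^2
    \ge\widehat f(0)\sum_yP_{yy}^2
    =\widehat f(0)\Bigl(\frac h{2\pi}\Bigr)^{2m}\int_{[-\pi/h,\pi/h]^{2m}}A .
\]
For small $h$ the cube contains $2\Omega$. Since $f$ is positive definite,
$f\le f(0)$. Hence \eqref{eq:B-upper} gives
\[
    \widehat f(0)\,K\Bigl(\frac h{2\pi}\Bigr)^{2m}\int_{2\Omega}|c|^2
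    \le f(0)\int_{2\Omega}|c|^2+o(1).
\]
The integral is bounded away from zero because $|c(w)-1|\le C|w|$. Dividing by
it proves the bound.
\end{proof}

\section{The Semiclassical Limit}
\label{sec:limit}

Fix a nonzero dominant integral weight $\lambda$ with stabilizer $L\subseteq G$.
Let $\fm$ be the orthogonal complement of the Lie algebra of $L$, identified with
$\RR^{2m}$ by an orthonormal basis, and let $\Omega=\{u\in\fm:\|u\|\le1\}$. Write
$V_n:=V_{n\lambda}$. By the Weyl dimension formula, $N=\dim V_n$ is of order
$n^m$. Give $X:=G/L$ the quotient metric and base point $o$, and let $dx$ be its
invariant probability measure.

The first subsection needs only $t\to\infty$. From the second subsection on, we
assume
\begin{equation}\label{eq:regime}
    t=t_n\to\infty,\qquad t/\sqrt n\to0 .
\end{equation}

\subsection{Depth as frequency}

Let $\rho$ be the half-sum of the positive roots. Kirillov's formula \cite{Kir}
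states that
\begin{equation}\label{eq:kirillov}
    j(Y)\,\frac{\Tr_{V_\xi}e^Y}{\dim V_\xi}
    =\int_Ge^{i\ip{\Ad_g(\xi+\rho),Y}}\,dg\qquad(Y\in\fg).
\end{equation}
Here $j$ is the invariant function equal to
$\prod_{\alpha>0}\frac{\sin(\ip{\alpha,Y}/2)}{\ip{\alpha,Y}/2}$ on the Cartan
subalgebra. It is even, with $|j|\le1$ and $j(0)=1$. For $\eta>0$, fix an even
invariant Schwartz function $\zeta=\zeta_\eta$ on $\fg$ such that
$\widehat\zeta(u)=1$ for $\|u\|\le2+\eta/2$ and $\widehat\zeta(u)=0$ for
$\|u\|\ge2+\eta$.

\begin{lemma}\label{lem:spectral}
\mbox{}
\begin{enumerate}
\item[(a)] Let $v_n$ be vectors in unitary representations of $G$, and let
$t=t_n\to\infty$. Suppose that
$\ip{v_n,e^{Y/t}v_n}\to\int e^{i\ip{u,Y}}d\sigma(u)$ for all $Y\in\fg$, where
$\sigma$ is a finite measure on $\fg$ with $\sigma\{\|u\|=1\}=0$. Then
$\|\Pi_tv_n\|^2\to\sigma\{\|u\|\le1\}$.
\item[(b)] If $t\ge2\|\rho\|/\eta$ and $v=\Pi_{2t}v$, then
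$v=\int_\fg\zeta(Y)j(Y/t)\,e^{Y/t}v\,dY$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $v_{n,\xi}$ be the isotypic components of $v_n$. Let $\sigma_n$
spread the mass $\|v_{n,\xi}\|^2$ uniformly over the orbit of $(\xi+\rho)/t$. By
Schur's lemma and \eqref{eq:kirillov}, the Fourier transform of $\sigma_n$ is
\[
    j(Y/t)\int_G\ip{v_n,e^{\Ad_gY/t}v_n}\,dg .
\]
By dominated convergence and L\'evy's continuity theorem, $\sigma_n$ converges
weakly to the $G$-average of $\sigma$. The claim follows because the norm is
invariant and $\|\xi+\rho\|-\|\xi\|$ is bounded.

For (b), the integral is an invariant operator. By \eqref{eq:kirillov} it acts on
$V_\xi$ as the scalar $\widehat\zeta((\xi+\rho)/t)$, which is one for
$\|\xi\|\le2t$.
\end{proof}

\subsection{Toeplitz operators}

Let $v_n\in V_n$ be a unit highest weight vector. For $x=gL$ write
$|x\rangle=gv_n$, which is defined up to a phase. Put
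\[
    T(F):=N\int_XF(x)\,|x\rangle\langle x|\,dx .
\]
This map is unital, completely positive, equivariant and onto $\LL(V_n)$; see
\cite{Sim}. Therefore $T(\cP_t)=\cE_t$, where $\cP_t:=\Pi_tL^2(X)$. We have
$\Tr T(F)=N\int F$, and the Kadison--Schwarz inequality gives
$\|T(F)\|_2^2\le N\int|F|^2$. We apply $T$ entrywise to matrix-valued functions.

\begin{lemma}\label{lem:toeplitz}
For Lipschitz functions on $X$,
\begin{align}
    \|\langle x|T(F)|x\rangle-F(x)\|&\le C\Lip(F)/\sqrt n,\label{eq:berezin}\\
    \|T(F)T(F')-T(FF')\|&\le C\|F\|_\infty\Lip(F')/\sqrt n.\label{eq:mult}
\end{align}
In \eqref{eq:berezin}, $F$ may be matrix-valued. For large $n$, every $k$, and
every $F\in\cP_{2t}\otimes\CC^{k\times k}$,
\begin{equation}\label{eq:bernstein}
    \Lip(F)\le Ct\|F\|_\infty,\qquad \|F\|_\infty\le2\|T(F)\| .
\end{equation}
\end{lemma}

\begin{proof}
We may take $v_n=v_1^{\otimes n}$. Since $X$ embeds in the projective space of
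$V_1$, we have $|\langle x|x'\rangle|\le e^{-an\dist(x,x')^2}$ for some $a>0$. As
$\dim X=2m$ and $N\le Cn^m$, it follows that
\begin{equation}\label{eq:gauss}
    N\int|\langle x|x'\rangle|\dist(x,x')\,dx'\le C/\sqrt n .
\end{equation}
The quantity $\langle x|T(F)|x\rangle$ is the average of $F$ against the
probability density $N|\langle x|x'\rangle|^2$, which proves \eqref{eq:berezin}.

Embed $V_n$ isometrically in $L^2(G)$ by $v\mapsto\sqrt N\ip{gv_n,v}$. The
projector $\mathscr Q$ onto the image has a kernel of modulus
$N|\langle x|x'\rangle|$, and $T(F)=\mathscr QM_F\mathscr Q$. Thus
$T(FF')-T(F)T(F')=\mathscr QM_F[M_{F'},\mathscr Q]\mathscr Q$. The Schur test and
\eqref{eq:gauss} bound the commutator and prove \eqref{eq:mult}.

The unit-speed geodesics of $X$ are orbits $s\mapsto e^{sY}x$ with $|Y|=1$. Along
one of them, $F\in\cP_{2t}\otimes\CC^{k\times k}$ is a finite exponential sum with
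frequencies $O(t)$. Bernstein's inequality, applied to matrix coefficients
between unit vectors, gives the first bound in \eqref{eq:bernstein}. The second
then follows from \eqref{eq:berezin} and \eqref{eq:regime}.
\end{proof}

\subsection{The size of the error space}

For $\varphi\in C_c(\fm)$ and large $t$, define $\varphi^t$ on $X$ by
$\varphi^t(e^{y/t}o):=\varphi(y)$ for $y\in\supp\varphi$, and by zero elsewhere.
Put
\[
    \theta:=t^{2m}\vol X,\qquad \nu:=N/\theta .
\]
Then $\theta\int\varphi^t\,dx\to\int\varphi\,dy$, and $\nu\to\infty$ by
\eqref{eq:regime}. The number $\nu$ counts states per unit volume in the
coordinate $y$. If $Y_\fm$ is the projection of $Y\in\fg$ onto $\fm$, the
Baker--Campbell--Hausdorff formula gives
\begin{equation}\label{eq:bch}
    \dist\bigl(e^{Y/t}e^{y/t}o,\ e^{(y+Y_\fm)/t}o\bigr)=O(t^{-2}),
\end{equation}
uniformly for bounded $Y$ and $y$.

\begin{lemma}\label{lem:weyl}
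For $\varphi\in C_c(\fm)$,
\begin{equation}\label{eq:local-spectrum}
    \theta\,\|\Pi_t\varphi^t\|_{L^2}^2\to(2\pi)^{-2m}\int_\Omega|\widehat\varphi|^2 .
\end{equation}
Moreover $\dim\cE_t\sim\theta\,(2\pi)^{-2m}\vol\Omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:bch},
\[
    \theta\ip{\varphi^t,e^{Y/t}\varphi^t}\to
    \int\overline{\varphi(y)}\varphi(y-Y_\fm)\,dy
    =(2\pi)^{-2m}\int_\fm|\widehat\varphi(u)|^2e^{i\ip{u,Y}}du .
\]
So \eqref{eq:local-spectrum} follows from Lemma~\ref{lem:spectral}(a).

By \eqref{eq:bernstein}, $d:=\dim\cE_t$ equals $\dim\cP_t$ for large $n$. Since
$X$ is homogeneous, evaluation at any point is a functional of norm $\sqrt d$ on
$\cP_t\subseteq L^2(X)$. Let $\varphi\ge0$ have integral one and support in
$\{|y|\le r\}$. The functional $F\mapsto\theta\int F\varphi^t$ on $\cP_t$ has norm
$\theta\|\Pi_t\varphi^t\|_{L^2}$. By \eqref{eq:bernstein}, it differs from
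evaluation at $o$ by at most $(Cr+o(1))\sqrt d$ in norm. Now use
\eqref{eq:local-spectrum} and let $r\to0$, so that $\widehat\varphi\to1$
uniformly on $\Omega$.
\end{proof}

\subsection{A grid basis}

The next lemma identifies the part of $V_n$ near $o$ with the flat model.

\begin{lemma}\label{lem:grid}
There are meshes $h=h_n$ with $h^{-2m}\sim\nu$, and isometric embeddings
$V_n\subseteq\cH_h$, with the following properties. For each $R$ and all large
$n$, $V_n$ contains the range of $1_R:=M_{1_{\{|y|\le R\}}}$. For each
$\varphi\in C_c(\fm)$ and each $R$,
\begin{equation}\label{eq:grid}
    \|(T(\varphi^t)-M_\varphi)1_R\|\to0,
    \qquad
    \|T(\varphi^t)-M_\varphi\|_2^2=o(\nu).
\end{equation}
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(\fm)$ we have $\Lip(\varphi^t)=O(t)$. By
\eqref{eq:mult}, the maps $\varphi\mapsto T(\varphi^t)$ are therefore
asymptotically multiplicative in operator norm.

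\emph{Counting states in a cube.} Fix an integer $r\ge2$ and set
$h^{-2m}=(1-1/r)\nu$. Tile $[-r,r)^{2m}$ by half-open cubes $Q$ of side $1/r$.
For each $Q$ choose a smooth $\psi_Q$ with values in $[0,1]$, supported in the
interior of $Q$, and equal to one on a set of volume greater than
$(1-1/r)\vol Q$. Put $T_Q:=T(\psi_Q^t)$. For integers $p\ge2$, multiplicativity
and \eqref{eq:berezin} give
\[
    \Tr T_Q^p=N\int\psi_Q^t(x)\langle x|T_Q^{p-1}|x\rangle\,dx
    =\nu\Bigl(\int\psi_Q^p+o(1)\Bigr),
\]
and the same formula holds for $p=1$. For $s\in[0,1]$ and $0<\gamma<1$, we have
$1_{\{s>1-\gamma\}}\ge s^p-(1-\gamma)^{p-1}s$. Taking $p$ large, we see that for
large $n$ the number of eigenvalues of $T_Q$ above $1-\gamma$ exceeds
$|Q\cap h\ZZ^{2m}|$. Hence there are isometries
$J_Q:\ell^2(Q\cap h\ZZ^{2m})\to V_n$ with $\|T_QJ_Q-J_Q\|\to0$.

\emph{Assembling the cubes.} If $\varphi\in C_c^\infty$ has the constant value
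$\varphi_Q$ on $\supp\psi_Q$, then multiplicativity gives
$T(\varphi^t)J_Q=\varphi_QJ_Q+o(1)$. Taking $\varphi=\psi_{Q'}$ shows that
$\|J_{Q'}^\dagger J_Q\|\to0$ for $Q'\ne Q$. So the map with blocks $J_Q$ is within
$o(1)$ of an isometry $J$, namely its polar part. Every $\varphi\in C_c^\infty$
is uniformly within $C\Lip(\varphi)/r$ of a function in $C_c^\infty$ that is
constant on each $\supp\psi_Q$. It follows that
\[
    \limsup_n\|T(\varphi^t)J-JM_\varphi\|\le C\Lip(\varphi)/r .
\]

Now let $r=r_n\to\infty$ so slowly that $\|T(\varphi^t)J-JM_\varphi\|\to0$ for a
countable uniformly dense set of smooth $\varphi$. The same then holds for all
$\varphi\in C_c(\fm)$. Extend the columns of $J$ to an orthonormal basis of $V_n$,
and label the new vectors by distinct grid points outside $[-r,r)^{2m}$. This
defines the embedding and proves the first estimate in \eqref{eq:grid}.

\emph{The Hilbert--Schmidt estimate.} Let $\supp\varphi\subseteq\{|y|\le R\}$.
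Since $1_R$ has rank $O(\nu)$, we get $\|T(\varphi^t)1_R-M_\varphi\|_2^2=o(\nu)$.
Thus $\|T(\varphi^t)1_R\|_2^2=\nu\int|\varphi|^2+o(\nu)$. On the other hand,
$\|T(\varphi^t)\|_2^2\le\nu\int|\varphi|^2+o(\nu)$. Therefore
$\|T(\varphi^t)(I-1_R)\|_2^2=o(\nu)$.
\end{proof}

Lemmas~\ref{lem:weyl} and~\ref{lem:grid} show that efficiency becomes density:
\begin{equation}\label{eq:eff-density}
    \frac{\dim\cE_t}{N}\sim\Bigl(\frac h{2\pi}\Bigr)^{2m}\vol\Omega .
\end{equation}

\subsection{The optimal efficiency}

\begin{theorem}[Optimal efficiency]\label{thm:main}
Fix a compact, connected, simply connected Lie group $G$, an invariant norm on
$\fg$, and a nonzero dominant integral weight $\lambda$. Let $t=t_n\to\infty$
with $t/\sqrt n\to0$.
\begin{enumerate}
\item[(i)] Every sequence of codes $\cC_n\subseteq V_{n\lambda}$ with
$\eps_t(\cC_n)\to0$, and in particular every sequence that corrects $\cE_t$
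exactly, satisfies
\[
    \limsup_n\frac{\dim\cC_n\,\dim\cE_t}{\dim V_{n\lambda}}\le\kappa(\Omega).
\]
\item[(ii)] There are codes $\cC_n\subseteq V_{n\lambda}$ with
$\delta_t(\cC_n)\to0$ for which this ratio tends to $\kappa(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the embedding of Lemma~\ref{lem:grid} and fix $0<\eta<1$.

\emph{Proof of (i).} Pass to a subsequence on which the efficiency tends to its
upper limit. Let $\chi\ne0$ be a Schwartz function with
$\supp\widehat\chi\subseteq\eta\Omega$, and put $\Psi:=M_\chi/\|M_\chi\|_2$ and
$\Omega':=(1-\eta)\Omega$. Riemann sums show that
$\|M_\chi\|_2^2\sim\nu\int|\chi|^2$ and that $\|H\Psi\|_2$ is bounded.

To check \eqref{eq:window}, fix $u\in\Omega'$. The function
$\varphi_0=e^{i\ip{u,y}}\chi$ has Fourier support in $\Omega$. Multiplying it by a
smooth cutoff gives $\varphi\in C_c^\infty$ with
$\gamma:=\int|\varphi-\varphi_0|^2$ as small as we wish. By Riemann sums,
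\eqref{eq:grid} and \eqref{eq:local-spectrum} respectively,
\begin{align*}
    \|M_{\varphi_0}-M_\varphi\|_2^2&=\nu(\gamma+o(1)),\\
    \|M_\varphi-T(\varphi^t)\|_2^2&=o(\nu),\\
    \|T(\varphi^t)-T(\Pi_t\varphi^t)\|_2^2
    &\le N\|(I-\Pi_t)\varphi^t\|_{L^2}^2\le\nu(\gamma+o(1)).
\end{align*}
Since $T(\Pi_t\varphi^t)\in\cE_t$, condition \eqref{eq:window} holds.
Proposition~\ref{prop:localize} now gives a flat family for $(1-\eta)\Omega$ with
dimensions at least $(1-\eta)\dim\cC_n$. By \eqref{eq:eff-density} and the scale
invariance of $\kappa$, the limiting efficiency is at most
$(1-\eta)^{-2m-1}\kappa(\Omega)$. Let $\eta\to0$.

\emph{Proof of (ii).} By Lemma~\ref{lem:mesh} there is a flat family $Z=Z_n$ for
$(1+\eta)\Omega$ with meshes $h_n$ and density at least $\kappa(\Omega)-\eta$. It
satisfies
\begin{equation}\label{eq:tail}
    \|(I-1_R)Z\|\le C/R .
\end{equation}
Project $Z$ onto $V_n$ and let $S$ be the polar part of the result. By
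\eqref{eq:tail}, $S$ is an isometry for large $n$ and $\|S-Z\|\to0$. By
\eqref{eq:eff-density}, the codes so defined have asymptotic efficiency at least
$(1+\eta)^{-2m}(\kappa(\Omega)-\eta)$. From \eqref{eq:grid} and \eqref{eq:tail},
\begin{equation}\label{eq:transfer}
    \|S^\dagger T(\varphi^t)S-Z^\dagger M_\varphi Z\|\to0
    \qquad(\varphi\in C_c(\fm)).
\end{equation}

We show that $\delta_t\to0$. By \eqref{eq:bernstein}, a contraction in
$\cE_{2t}\otimes\CC^{k\times k}$ has the form $T(F)$ with
$F\in\cP_{2t}\otimes\CC^{k\times k}$ and $\|F\|_\infty\le2$. Every estimate below
is uniform in $k$ and $F$. Define functions on $\fm$ by
\[
    \widetilde F(y):=F(e^{y/t}o),\qquad
    F^\flat(y):=\int_\fg\zeta(Y)\,\widetilde F(y+Y_\fm)\,dY .
\]
Then $\Lip(\widetilde F)\le C$ and $\|F^\flat\|_\infty\le C$, and $F^\flat$ has
Fourier support in $(2+\eta)\Omega$. Lemma~\ref{lem:spectral}(b) gives
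\[
    \widetilde F(y)=\int_\fg\zeta(Y)j(Y/t)\,F(e^{Y/t}e^{y/t}o)\,dY .
\]
By \eqref{eq:bch}, \eqref{eq:bernstein} and dominated convergence,
$F^\flat-\widetilde F\to0$ uniformly on bounded sets.

Fix $R\ge1/\eta$. Choose finitely many nonnegative $\varphi_l\in C_c(\fm)$, with
supports of diameter at most $1/R$, whose sum $\varphi$ is at most one and equals
one on $\{|y|\le R\}$. With $y_l\in\supp\varphi_l$, we have in supremum norm
\begin{align*}
    F&=\textstyle\sum_l\varphi_l^t\,\widetilde F(y_l)+(1-\varphi^t)F+O(1/R),\\
    F^\flat&=\textstyle\sum_l\varphi_l\,\widetilde F(y_l)+(1-\varphi)F^\flat+O(1/R)+o(1).
\end{align*}
Apply $S^\dagger T(\cdot)S$ to the first line and $Z^\dagger M_{(\cdot)}Z$ to the
second. The finite sums agree up to $o(1)$ by \eqref{eq:transfer}. By complete
positivity, the second terms have norms at most $C\|S^\dagger T(1-\varphi^t)S\|$
and $C\|Z^\dagger M_{1-\varphi}Z\|$. Both are $O(1/R)+o(1)$ by \eqref{eq:tail}
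and \eqref{eq:transfer}. Hence
\begin{equation}\label{eq:flatten}
    \|S^\dagger T(F)S-Z^\dagger M_{F^\flat}Z\|\le C/R+o(1).
\end{equation}

Let $b$ be a Schwartz function with $b(0)=1$ and $\supp\widehat b\subseteq\Omega$.
Since $|1-b(y/R)|\le C|y|/R$ and $\|HZ\|\le C$, replacing $F^\flat$ by
$b(y/R)F^\flat$ in \eqref{eq:flatten} costs $O(1/R)$. The new function is
integrable, and
\[
    b(y/R)F^\flat(y)=\int_{(2+2\eta)\Omega}e^{i\ip{w,y}}\,\Phi(w)\,dw ,
\]
where $\|\Phi(w)\|$ is bounded by a constant depending only on $R$ and $\eta$. By
\eqref{eq:detect}, its compression is
\[
    \int Z^\dagger U(w)Z\otimes\Phi(w)\,dw=I\otimes\int c_n(w)\Phi(w)\,dw+o(1).
\]
Thus $\limsup_n\delta_t\le C/R$ for every $R$, so $\delta_t\to0$. Finally, let
$\eta=\eta_n\to0$ slowly. The lower limit of the efficiency is then at least
$\kappa(\Omega)$, and by (i) the efficiency converges.
\end{proof}

\section{Sharp Examples with and without Multiplicity}
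\label{sec:examples}

Throughout this section we assume \eqref{eq:regime}. By the \emph{optimal
dimension} we mean $\kappa(\Omega)N/\dim\cE_t$, which is optimal in the sense of
Theorem~\ref{thm:main}.

We use three results on Euclidean balls. In dimensions $8$ and $24$ there are
admissible Schwartz functions showing that $\Delta=\DLP$, with values $\pi^4/384$
\cite{Via} and $\pi^{12}/12!$ \cite{CKMRV}. In dimension $2$, the
computer-assisted preprint \cite{OAI} constructs a radial Schwartz function that
can be normalized so that
\begin{equation}\label{eq:planar}
    \phi(0)=1,\qquad\widehat\phi(0)=\tfrac{\sqrt3}{2},\qquad
    \widehat\phi\ge0,\qquad\phi(u)\le0\ \text{ for }|u|\ge1 .
\end{equation}
It gives $\Delta=\DLP=\pi/\sqrt{12}$ for the disc. We indicate each statement
that depends on \eqref{eq:planar}.

\subsection{Permutation-invariant codes}

For $V=\Sym^n(\CC^q)$ with adjoint order, $\cE_t$ is the compression of the span
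of the errors of weight at most $t$ \cite[App.~B]{KT26}.

\begin{corollary}\label{cor:PI}
Fix $q=m+1\ge2$, and let $t\to\infty$ with $t=o(\sqrt n)$. The optimal dimension
of permutation-invariant codes on $n$ qudits that correct $t$ errors with
vanishing infidelity is asymptotic to $\kappa(\Omega)\,m!\,(n/t^2)^m$, where
$\Omega$ is a Euclidean ball in $\RR^{2m}$. In particular, it is asymptotic to
\[
    \Bigl(\frac{\pi n}{2t^2}\Bigr)^{4}\quad(q=5),
    \qquad
    \Bigl(\frac{\pi n}{t^2}\Bigr)^{12}\quad(q=13),
\]
and, given \eqref{eq:planar}, to $\pi n/(\sqrt{12}\,t^2)$ for $q=2$. Without
\eqref{eq:planar}, the constant for $q=2$ lies between $0.9068$ and $0.9102$.
\end{corollary}

\begin{proof}
Here $\fm$ consists of the matrices
$\left(\begin{smallmatrix}0&-z^\dagger\\ z&0\end{smallmatrix}\right)$ with
$z\in\CC^m$. Half the trace norm of such a matrix is $|z|$, so $\Omega$ is a ball.
Also $N=\binom{n+m}{m}$, and $\dim\cE_t=\binom{t+m}{m}^2$ because
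$\cE_t\cong\LL(\Sym^t(\CC^q))$ as a representation. Apply
Theorems~\ref{thm:sandwich} and~\ref{thm:main}. The last assertion uses the
hexagonal packing and the function of Appendix~\ref{app:certificate}.
\end{proof}

\subsection{Families with multiplicity}

For simple $G$, the multiplicity of the adjoint sector in $\LL(V_\lambda)$ is the
number of nonzero Dynkin labels of $\lambda$. Each family below therefore has
matrix-valued enumerators.

\begin{corollary}\label{cor:mult}
Let depth be Euclidean, and let $t\to\infty$ with $t=o(\sqrt n)$. The optimal
efficiency in $V_{n\lambda}$ with vanishing infidelity is $\pi^4/384$ for
$G=\mathrm{Spin}(5)$ and every regular $\lambda$. It is $\pi^{12}/12!$ for
$G=\mathrm{Spin}(8)$ and every regular $\lambda$, and for $G=\SU(6)$ and
$\lambda=(0,a,0,b,0)$ with $a,b\ge1$.
\end{corollary}

\begin{proof}
The body $\Omega$ is a ball of dimension $\dim G-\dim L$. In the three cases this
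is $10-2=8$, $28-4=24$ and $35-11=24$.
\end{proof}

\subsection{Significance of the examples}

Theorem~\ref{thm:main} compares sectors even when $\kappa(\Omega)$ is not known
explicitly. Both $\Omega$ and the asymptotics of $\dim\cE_t$ depend on $\lambda$
only through its stabilizer. Among weights with the same stabilizer, the optimal
dimension is therefore asymptotically proportional to $\dim V_{n\lambda}$.

For example, take $\SU(3)$ with adjoint order. There is a single constant $C_3>0$
such that, for all fixed $a,b\ge1$, the optimal dimension in the representation
$(na,nb)$ is asymptotic to
\[
    C_3\,ab(a+b)\,(n/t^2)^3 .
\]
The symmetric sector on the same $n(a+b)$ qutrits has optimal dimension of order
$(n/t^2)^2$. The advantage of $(2,2)$ over $(4,0)$ found in \cite{KT26} thus has
a counterpart for approximate codes, in which the ratio grows like $n/t^2$.

Two questions remain. The first is whether $\kappa(\Omega)=\Delta(\Omega)$ for
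every body, that is, whether the classical packings in \eqref{eq:waves} are always
optimal. The second is the optimal constant for exact codes. The bounds proved
here are stable under small errors, so any asymptotic improvement in the sharp
cases must use the exactness of the Knill--Laflamme equations. By
Theorem~\ref{thm:qubit}, the same is true of any proof of the length conjecture in
\cite{Bond}.

\appendices

\section{Qubit Codes of Fixed Dimension}
\label{app:qubit}

When $t$ is comparable to $\sqrt n$, the errors do not commute in the limit, and
the grid must be replaced by an oscillator. Lemma~\ref{lem:spectral} and
Proposition~\ref{prop:localize} still apply.

\begin{theorem}\label{thm:qubit}
Fix $K\ge2$, and consider $K$-dimensional codes in $\Sym^n(\CC^2)$ with
$n=n(t)$ and $t\to\infty$.
\begin{enumerate}
\item[(i)] For every $c>2\sqrt3/\pi=1.10265\ldots$, there are codes of length
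$\lceil cKt^2\rceil$ with $\delta_t\to0$.
\item[(ii)] If $\eps_t\to0$, and in particular if the codes have distance at least
$2t+1$, then $\liminf n/(Kt^2)\ge1.0987$.
\item[(iii)] Given \eqref{eq:planar}, the constant in (ii) can be replaced by
$2\sqrt3/\pi$ whenever $K\ge9$.
\end{enumerate}
\end{theorem}

\subsection{The oscillator limit}

Suppose that $n\to\infty$ and $t/\sqrt n\to\tau\in(0,\infty)$. Embed
$V_n=\Sym^n(\CC^2)$ in the one-mode Fock space by sending Dicke states to number
states. Let $D(\beta)=\exp(\beta a^\dagger-\bar\beta a)$. The unitaries $U=D$
satisfy \eqref{eq:H} with $H=2(a^\dagger a+1)^{1/2}$.

An element $Y\in\mathfrak{su}(2)$ with first column $(is,z)^{\mathsf T}$ acts on
$V_n$ by the Holstein--Primakoff formula
\[
    is\,(n-2a^\dagger a)+z\,a^\dagger\sqrt{n-a^\dagger a}-\bar z\sqrt{n-a^\dagger a}\;a .
\]
Subtract the scalar $isn$ and divide by $t$. The result converges to
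$(za^\dagger-\bar za)/\tau$ on finite combinations of number states, which form a
core. Hence, up to phases, $e^{Y/t}\to D(z/\tau)$ strongly
\cite[Thms.~VIII.21 and VIII.25]{RS}. If $O$ is Hilbert--Schmidt or trace class
and $O_n$ is its compression to $V_n$, it follows that
\begin{equation}\label{eq:HP}
    e^{Y/t}O_ne^{-Y/t}\to D(z/\tau)\,O\,D(z/\tau)^\dagger
\end{equation}
in the corresponding norm. Moreover,
\begin{equation}\label{eq:freq}
    D(z/\tau)D(\beta)D(z/\tau)^\dagger=e^{i\ip{u(\beta),Y}}D(\beta),
    \qquad\|u(\beta)\|=|\beta|/\tau ,
\end{equation}
where $u(\beta)\in\fm$ has lower left entry $i\beta/\tau$.

For $\chi\in C_c^\infty(\CC)$ write $D[\chi]:=\int\chi(\beta)D(\beta)\,d^2\beta$.
This operator has a Schwartz integral kernel, and
$\Tr(D[\chi]^\dagger D[\chi'])=\pi\int\bar\chi\chi'$.

\subsection{Construction}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}(i)]
Let $\Lambda=\ZZ\beta_1+\ZZ\beta_2$ be a hexagonal lattice of covolume $\pi/K$. Its
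minimal length $\ell$ satisfies $\ell^2=2\pi/(\sqrt3K)$. Since $\tau^2=1/(cK)$, we
have $2\tau<\ell$. Choose $\eta>0$ with $(2+\eta)\tau+2\eta<\ell$.

The tempered distributions fixed by $D(K\beta_1)$ and $D(K\beta_2)$ form the ideal
GKP code $\mathcal K$, of dimension $K$ \cite{GKP}. For $\psi,\psi'\in\mathcal K$,
the distribution $\chi\mapsto\ip{\psi,D[\chi]\psi'}$ is unchanged by
multiplication by the two characters
$e^{2iK\operatorname{Im}(\beta_l\bar\beta)}$. Both characters equal one exactly on
$\Lambda$, and their differentials are independent. So this distribution is a sum
of point masses on $\Lambda$. Let $\mathfrak h(\psi,\psi')$ be the mass at the
origin.

Take $\chi$ supported in $\{|\beta|<\eta\}$ with $\int|\chi|^2=1$, and put
$\Psi=D[\chi]$. If $\chi$ is a multiple of a sufficiently narrow approximate
identity, then $\Psi$ is injective on the finite-dimensional space $\mathcal K$. We
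have $\Psi^\dagger D(\beta)\Psi=D[\chi_\beta]$, where $\chi_\beta$ is supported
within distance $2\eta$ of $\beta$ and $\chi_0(0)=1$. For
$|\beta|\le(2+\eta)\tau$ it follows that
\[
    \ip{\Psi\psi,D(\beta)\Psi\psi'}=\chi_\beta(0)\,\mathfrak h(\psi,\psi')
    =\chi_\beta(0)\ip{\Psi\psi,\Psi\psi'} .
\]
Let $Z$ be an isometry from $\CC^K$ onto $\Psi\mathcal K$. For traceless $M$, the
operator $O=ZMZ^\dagger$ then has $\Tr(OD(\beta))=0$ for $|\beta|\le(2+\eta)\tau$.

For $E\in\cE_{2t}$, Lemma~\ref{lem:spectral}(b) gives
\[
    \Tr(EO_n)=\Tr\Bigl(E\int\zeta(Y)j(Y/t)\,e^{-Y/t}O_ne^{Y/t}\,dY\Bigr).
\]
By \eqref{eq:HP}, the integral converges in trace norm. By \eqref{eq:freq}, the
trace of its limit against $D(\beta)$ is $\widehat\zeta(u(\beta))\Tr(OD(\beta))$,
which vanishes for every $\beta$. The limit is therefore zero.

Let $S$ be the polar part of the projection of $Z$ onto $V_n$, so that
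$\|S-Z\|\to0$. We have shown that for each traceless $M$ the functional
$E\mapsto\Tr(MS^\dagger ES)$ on $\cE_{2t}$ tends to zero in norm. The map
$E\mapsto S^\dagger ES-c(E)I$ is a sum of $K^2-1$ such functionals times fixed
matrices. The completely bounded norm of a functional equals its norm, so
$\delta_t\to0$.
\end{proof}

\subsection{Converse}

For a real radial Schwartz function $f$ on $\CC$, put
\[
    f^\sharp(\alpha):=\frac1\pi\int f(\beta)\,e^{2i\operatorname{Im}(\alpha\bar\beta)}\,d^2\beta .
\]
Expanding $P=\pi^{-1}\int\Tr(PD(\alpha)^\dagger)D(\alpha)\,d^2\alpha$ gives the
MacWilliams identity of \cite{Bur},
\begin{equation}\label{eq:cv}
    \int fB=\int f^\sharp A .
\end{equation}
Call $f$ an \emph{$(R,K')$-certificate} if $f^\sharp\ge0$, $f^\sharp(0)>0$,
$f\le0$ for $|\beta|\ge R$, and $f\le K'f^\sharp$ for $|\beta|\le R$.

\begin{lemma}\label{lem:certificate}
Suppose that an $(R,K')$-certificate exists with $K'<K$. Then $K$-dimensional
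codes with $\eps_t\to0$ satisfy $\liminf n/t^2\ge4/R^2$.
\end{lemma}

\begin{proof}
If $t\ge n$, the completely depolarizing channel is a $t$-error channel. So
$n\to\infty$. If the conclusion fails, then $t\ge\tau\sqrt n$ along a subsequence,
for some $\tau>R/2$. Since $\eps_t$ is monotone, we may take
$t=\lfloor\tau\sqrt n\rfloor$.

Let $\Psi=D[\chi]$, with $\chi$ supported in $\{|\beta|<\tau-R/2\}$ and
$\|\Psi\|_2=1$. For $|\beta_0|\le R/2$, the operator $O=D(\beta_0)\Psi$ has the form
$D[\chi']$ with $\chi'$ supported in $\{|\beta|<\tau\}$. By \eqref{eq:HP},
\eqref{eq:freq} and Lemma~\ref{lem:spectral}(a), we have
$\|\Pi_tO_n\|_2\to\|O\|_2$. Thus \eqref{eq:window} holds for the disc of radius
$R/2$.

Proposition~\ref{prop:localize}, with $\eta<1/K$, gives isometries of dimension $K$
that asymptotically detect the disc $\Sigma$ of radius $R$. By \eqref{eq:cv} and
\eqref{eq:B-upper},
\[
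    K^2\int_\Sigma f^\sharp|c_n|^2\le KK'\int_\Sigma f^\sharp|c_n|^2+o(1).
\]
The integral is bounded away from zero, so $K\le K'$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}(ii) and (iii)]
For every $K'\ge1.93$, Appendix~\ref{app:certificate} gives an
$(R,K')$-certificate with $4/R^2\ge1.0987K'$. Letting $K'\uparrow K$ proves (ii).

For (iii), take $\phi$ from \eqref{eq:planar}. Since $\phi$ is real and positive
definite, $\sqrt{1-\phi}$ is subadditive. For $0<|u|\le1$ and
$l=\lceil1/|u|\rceil\le2/|u|$, we get $1\le1-\phi(lu)\le l^2(1-\phi(u))$. Hence
\begin{equation}\label{eq:phi-upper}
    \phi(u)\le1-|u|^2/4\qquad(|u|\le1).
\end{equation}
Using also that $\phi\le0$ outside the unit disc,
\begin{equation}\label{eq:phi-lower}
    1-\frac{\widehat\phi(v)}{\widehat\phi(0)}
    \le\frac2{\sqrt3}\int_{|u|\le1}\Bigl(1-\frac{|u|^2}4\Bigr)\frac{\ip{u,v}^2}{2}\,du
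    =\frac{5\pi}{24\sqrt3}\,|v|^2 .
\end{equation}
Set $R^2=2\pi/(\sqrt3K')$ and $f(\beta)=\phi(\beta/R)$. Then
$f^\sharp(\alpha)=\pi^{-1}R^2\widehat\phi(2R\alpha)$ and $f(0)=K'f^\sharp(0)$. For
$|\beta|=rR$ with $r\le1$, \eqref{eq:phi-lower} gives
\[
    K'f^\sharp(\beta)\ge1-\frac{5\pi}{24\sqrt3}\,(2R^2r)^2\ge1-\frac{20\,r^2}{K'^2}.
\]
By \eqref{eq:phi-upper}, this is at least $f(\beta)$ when $K'^2\ge80$. For $K\ge9$
we may therefore let $K'\uparrow K$ in Lemma~\ref{lem:certificate}.
\end{proof}

\section{An explicit planar certificate}
\label{app:certificate}

Following \cite{CE}, we use a polynomial times a Gaussian. Let
\[
    p(z)=666285+67566z+88005z^2-49304z^3+12987z^4-5770z^5+843z^6-36z^7 ,
\]
and put $f(\beta)=p(s|\beta|^2)e^{-s|\beta|^2}$ for a parameter $s>0$.

\paragraph{The transform}
We have $f^\sharp(\alpha)=s^{-1}\widetilde p(|\alpha|^2/s)e^{-|\alpha|^2/s}$, where
$\widetilde p$ is obtained from $p$ by replacing $z^k$ with $k!\,L_k(z)$ and $L_k$
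is the Laguerre polynomial. This gives
\begin{align*}
    \widetilde p(z)
    &=658845+z(311454-235587z)+z^3(30712-16513z)+z^5(7174-921z)+36z^7\\
    &=(3z-11)^2(z-11)^2(4z^3+15z^2+54z+45).
\end{align*}
The second form shows that $f^\sharp\ge0$. The first shows that
$\widetilde p\ge\widetilde p(0)$ on $[0,1]$.

\paragraph{The sign condition}
We claim that $p<0$ on $[3.6,\infty)$. Write
\[
    -p(z)=(z-11)^2r(z)+981152(z-11)+799344,
\]
where $r(z)=36z^5-51z^4+292z^3-392z^2+5348z+77083$. For $z\ge6$ we have
$r(z)\ge r(6)=371971$. Since $981152^2<4\cdot371971\cdot799344$, the right side is
positive there. On $[3.6,6]$, the derivative of $(11-z)r(z)$ is
\[
    z^3(-216z^2+2235z-3412)+(10812z^2-19320z-18255),
\]
and both brackets are positive. Hence $-p(z)/(11-z)$ increases on that interval.
Since $p(3.6)=-4924.56\ldots$, the claim follows.

\paragraph{The ratio condition}
For $0\le z\le3.6$, the terms of degree at least three in $p$ have nonpositive sum,
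so
\[
    p(z)\le666285+67566z+88005z^2\le p(0)e^{0.7z}.
\]
If $s\ge1.9$ and $z=s|\beta|^2\le3.6$, then $z/s^2\le1$ and $s^{-2}<0.3$. Therefore
\[
    \frac{f(\beta)}{f(0)}\le e^{-0.3z}\le e^{-z/s^2}\le\frac{f^\sharp(\beta)}{f^\sharp(0)} .
\]
So $f$ is an $(R,K')$-certificate with $R^2=3.6/s$ and
$K'=s\,p(0)/\widetilde p(0)$. Every $K'\ge1.93$ arises from some $s\ge1.9$, and
\[
    \frac4{R^2K'}=\frac{10}{9}\cdot\frac{658845}{666285}>1.0987 .
\]
The same function is admissible for the disc of radius $R/2$, and gives
$\DLP\le R^2K'/4<0.9102$.

\end{document}
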